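# On the cancellation of gradients in RNNs: a short proof of the cycle–chaos dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mikhaeil, Monfared and Durstewitz stated that the gradients of a recurrent neural network (RNN) stay bounded on a stable cycle and diverge on a chaotic attractor. We treat both cases with one application of the chain rule. Cutting an orbit near its end proves the first statement, on the whole basin and for every architecture. Cutting it after its first step proves the second, with a necessary correction: for a general activation function, backpropagation may have to stop at the second state instead of the first. A one-unit chaotic RNN with bounded gradients shows that the uncorrected statement is false. For piecewise-linear RNNs and ReLU RNNs no shift is needed.

## 1 Introduction

The gradient of an RNN is a sum of terms, each containing a product of Jacobians along an orbit. The same products define the Lyapunov exponent. Mikhaeil et al. [1] turned this observation into a dichotomy for standard RNNs with general activation, LSTMs, GRUs and piecewise-linear RNNs (PLRNNs). Their Theorem 1 bounds the gradients for stable cycles. Their Theorem 2, the main result, asserts for almost every orbit of a chaotic attractor that (i) the Jacobians $\partial z_T/\partial z_t$ explode exponentially, and (ii) $\partial z_T/\partial\theta$ and the loss gradient diverge.

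The difficulty lies in (ii), because exploding terms can cancel. The argument in [1, Appx. A.2.2] passes from one divergent term to divergence of the sum. We show in sect. 4 that the conclusion can fail, so (ii) cannot be proved word for word.

Our proof never estimates this sum. We subtract the gradients of two training windows that differ by one step, and a single term survives. We obtain Theorem 1 and Theorem 2(i) of [1] in full. We obtain the divergence of $\partial z_T/\partial\theta$ as originally stated for PLRNNs and ReLU RNNs, and up to a one-step shift for all other architectures. Loss gradients follow for almost every readout, a qualification that also cannot be dropped. In each case the growth is exponential, with rate at least the Lyapunov exponent.

## 2 Related works

*Gradients of RNNs.* The role of Jacobian products is classical [2, 3]. Upper bounds on gradients were proved for contractive networks [4], for Lipschitz networks [5], and for PLRNNs converging to cycles [6]. The link between chaos and exploding gradients is also discussed in [7, 8]. Our argument for cycles is the textbook proof that an exponentially stable linear recursion has a bounded response to bounded forcing.

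*Sensitivity of dynamical systems.* Shadowing methods use the fact that two solutions of an inhomogeneous tangent equation differ by a homogeneous one, and that a special solution can stay bounded despite chaos [9]. Our subtraction is an instance of that linearity. Comparisons of parameter and state derivatives usually assume a transversality condition, as in [10]. Here the bias parameters take its place. The rescaling symmetry of ReLU RNNs [11] and the device of differentiating a symmetry [12] are both known.

The closest work is [1], whose proofs use Jordan normal forms, a subsequence analysis across linear regions, and Oseledets' theorem. We need none of these and use no lemma of [1]. Later work such as [13] quotes the chaotic case from [1], and we know of no earlier proof of it that accounts for cancellation.

## 3 Theoretical analysis: Two ways of cutting an orbit

### 3.1 Preliminaries: Jacobians, tangent vectors and biases

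An RNN is a recursion $z_t=F_\theta(z_{t-1},s_t)$ with states $z_t\in\mathbb R^M$, inputs $s_t$ and parameter vector $\theta$. Write $J_t=\partial_zF_\theta$ and $G_t=\partial_\theta F_\theta$, evaluated at $(z_{t-1},s_t)$. As in [1], orbits are assumed to avoid the kinks of the activation, so $F$ is $C^1$ near these points. Norms are Euclidean or spectral.

For $T\ge t$, regard $z_T$ as a function of $(z_t,\theta)$ and put

$$
P_{T,t}=\frac{\partial z_T}{\partial z_t}=J_T\cdots J_{t+1},\qquad
V_{T,t}=\frac{\partial z_T}{\partial\theta}=\sum_{r=t+1}^{T}P_{T,r}G_r .
$$

The tangent vectors of [1] are the columns of $V_{T,1}$. Backpropagating a loss $\mathcal L_T(z_T)$ down to time $t$ gives the gradient $g_{T,t}=(\partial\mathcal L_T/\partial z_T)V_{T,t}$. If we cut the orbit at a time $r$ between $t$ and $T$, the chain rule gives

$$
P_{T,t}=P_{T,r}P_{r,t},\qquad V_{T,t}=V_{T,r}+P_{T,r}V_{r,t}. \tag{1}
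$$

The class $\mathcal R$ of [1] consists of four architectures:

- Standard RNN: $F=f(Wz+Bs+h)$, with an element-wise activation $f$.
- PLRNN: $F=Az+W\max(z,0)+Bs+h$, with $A$ diagonal. Noise, if present, is treated as a further input.
- GRU: $F=(1-\gamma_u)\odot\tilde z+\gamma_u\odot z$, with $\tilde z=\tanh(W(\gamma_r\odot z)+Bs+h)$.
- LSTM: $z=(y,c)$ and $F=(\gamma_o\odot\tanh c',\,c')$, with $c'=\gamma_f\odot c+\gamma_i\odot\tilde c$ and $\tilde c=\tanh(Wy+Bs+h)$.

Each gate $\gamma_\bullet$ is a sigmoid of an affine function of state and input, with its own bias $h_\bullet$. In all four, a change of bias can imitate any change of the previous state to first order.

**Lemma 1.** *For $F_\theta\in\mathcal R$ there are matrices $K_t$ with $J_t=G_tK_t$.*

*Proof.* Write $F_\theta=\Psi\circ U_\theta$ with $\Psi$ free of parameters, and select biases $b\in\mathbb R^M$, as follows.

| | $U$ | $\Psi$ | $b$ | diagonal of $\partial_bU$ |
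|---|---|---|---|---|
| Standard | $Wz+Bs+h$ | $f$ | $h$ | $1$ |
| PLRNN | $F$ | id | $h$ | $1$ |
| GRU | $F$ | id | $h$ | $(1-\gamma_u)\odot(1-\tilde z^2)$ |
| LSTM | $(\gamma_o,c')$ | $(\gamma_o\odot\tanh c',c')$ | $(h_o,h)$ | $\big(\gamma_o\odot(1-\gamma_o),\ \gamma_i\odot(1-\tilde c^2)\big)$ |

In each case $\partial_bU$ is diagonal with positive entries. Hence $\partial_zF=D\Psi\,\partial_zU=\partial_bF\,(\partial_bU)^{-1}\partial_zU$, and $\partial_bF$ is a block of columns of $G_t$. ∎

### 3.2 Fixed points and cycles

A stable $k$-cycle ($k\ge1$) is a $k$-periodic orbit $z_t^*$ with $k$-periodic Jacobians $J^*_t$ whose products $P^*_{t+k,t}$ have spectral radius below $1$. Its basin consists of the orbits with $z_t-z_t^*\to0$ for some phase of the cycle. Inputs are allowed if the pairs $(z^*_{t-1},s_t)$ stay in a compact set free of kinks, which is automatic for constant or periodic inputs.

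**Theorem 1.** *On every orbit in the basin of a stable cycle, $P_{T,1}$ vanishes exponentially and $V_{T,1}$ is bounded. So is $g_{T,1}$ if $\partial\mathcal L_T/\partial z_T$ is bounded.*

*Proof.* Powers of a matrix with spectral radius below $1$ tend to zero. So some multiple $m$ of $k$ satisfies $\|P^*_{T+m,T}\|\le\frac14$ for all $T$. By uniform continuity, $J_t-J_t^*\to0$, and $J_t$ and $G_t$ are bounded. Hence, for some constant $C$ and all large $T$, we have $\|P_{T+m,T}\|\le\frac12$ and $\|V_{T+m,T}\|\le C$. By (1),

$$
\|P_{T+m,1}\|\le\tfrac12\|P_{T,1}\|,\qquad
\|V_{T+m,1}\|\le\tfrac12\|V_{T,1}\|+C .
$$

The first inequality gives exponential decay, and the second gives $\limsup_T\|V_{T,1}\|\le2C$. ∎

**Remark 1.** This contains all three parts of Theorem 1 of [1], where the bound on $\partial\mathcal L_T/\partial z_T$ is tacit. Boundedness on the whole basin was obtained there only for PLRNNs. The proof above does not use the form of $F_\theta$.

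### 3.3 Chaotic dynamics

Define the Lyapunov exponent of an orbit by

$$
\lambda=\liminf_{T\to\infty}\tfrac1T\log\|P_{T,1}\| .
$$

The words "almost every orbit" in [1] come from ergodic theory. If $\mu$ is an ergodic invariant probability measure on the attractor and $\log^+\|\partial_zF\|$ is integrable, then $\frac1T\log\|P_{T,1}\|$ converges $\mu$-almost everywhere to a constant [14]. The attractor is chaotic when this constant is positive. One may instead define chaos by asking that $\lambda>0$ Lebesgue-almost everywhere in the basin. We argue orbit by orbit, which covers both conventions.

Say that a sequence $a_T\ge0$ *explodes* if $\liminf\frac1T\log a_T\ge\lambda$. If a sum of two nonnegative sequences explodes and $\lambda>0$, one of them is exponentially large along a subsequence. It then diverges in the sense of [1], where divergence is also argued along a subsequence.

**Theorem 2.** *Let $F_\theta\in\mathcal R$, with arbitrary inputs. Take any bounded orbit with $\lambda>0$, for instance almost any orbit of a chaotic attractor. For every $t\ge1$ the following hold as $T\to\infty$.*

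*(i) $\|P_{T,t}\|$ explodes.*

*(ii) $\|V_{T,t}\|+\|V_{T,t+1}\|$ explodes. In particular, $V_{T,1}$ or $V_{T,2}$ diverges.*

*(iii) For a PLRNN, $\|V_{T,t}\|$ itself explodes. The same holds for a standard ReLU RNN if $t\ge2$ or if $z_t$ has no zero coordinate.*

*(iv) Let $\mathcal L_T=\|Oz_T+d-x_T\|^2$ with arbitrary targets $x_T$. For Lebesgue-almost every readout $(O,d)$, parts (ii) and (iii) hold with $g$ in place of $V$.*

*Proof.* (i) By (1), $\|P_{T,1}\|\le\|P_{T,t}\|\,\|P_{t,1}\|$, and the last factor does not depend on $T$.

(ii) Cutting at $r=t+1$ in (1) gives $V_{T,t}-V_{T,t+1}=P_{T,t+1}G_{t+1}$. By Lemma 1,

$$
(V_{T,t}-V_{T,t+1})\,K_{t+1}=P_{T,t}. \tag{2}
$$

The right side explodes by (i), and $K_{t+1}$ does not depend on $T$.

(iii) Let $S$ multiply coordinate $i$ by $1+\varepsilon>0$. It commutes with $A$ and with the ReLU. Therefore replacing $(z_t,W,B,h)$ by $(Sz_t,SWS^{-1},SB,Sh)$ replaces $z_T$ by $Sz_T$. Differentiating at $\varepsilon=0$ gives

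$$
z_{t,i}\,P_{T,t}e_i+V_{T,t}\,\xi_i=z_{T,i}\,e_i , \tag{3}
$$

where $e_i$ is the $i$-th unit vector and the parameter direction $\xi_i$ does not depend on $T$. So column $i$ of $P_{T,t}$ has norm at most a constant times $1+\|V_{T,t}\|$ whenever $z_{t,i}\ne0$.

If no coordinate of $z_t$ vanishes, (i) finishes the proof. This is always so for a PLRNN, whose kinks are the coordinate hyperplanes. For a ReLU RNN with $t\ge2$, $z_{t,i}=0$ means that unit $i$ is off, so row $i$ of $J_t$ is zero. Then $P_{T,t-1}=P_{T,t}J_t$ involves only the columns just bounded, and (i) applies again.

(iv) For any sequences of vectors $p_T,v_T$, almost every vector $a$ satisfies

$$
|(a+p_T)\cdot v_T|\ge T^{-2}\|v_T\|\quad\text{for all large }T. \tag{4}
$$

Indeed, the $a$ violating the $T$-th inequality lie in a slab of width $2T^{-2}$. These slabs have summable volume inside any ball, so the Borel–Cantelli lemma applies.

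Let $v_T$ be a longest image of a unit vector under $V_{T,t}$. Apply (4) with $p_T=0$ and with $a$ the first row of $O$. For almost every $O$, this gives $\|Ov_T\|\ge T^{-2}\|V_{T,t}\|$ for large $T$. Fix such an $O$, and apply (4) to the vectors $Ov_T$ with $p_T=Oz_T-x_T$ and $a=d$. For almost every $d$ and all large $T$,

$$
\|g_{T,t}\|\ge2\,|(Oz_T+d-x_T)\cdot Ov_T|\ge2T^{-4}\|V_{T,t}\| . \tag{5}
$$

There are only countably many $t$, and the factor $T^{-4}$ does not affect exponential rates. ∎

**Remark 2.** For ReLU RNNs, $\|V_{T,1}\|$ explodes almost everywhere under either convention. States with a zero coordinate form a Lebesgue null set. Under an invariant measure, $z_1$ and $z_2$ have the same law, so the case $t=2$ implies the case $t=1$.

**Remark 3.** Part (iv) treats the loss used in [1]. For arbitrary differentiable losses, (4) gives the same conclusion for $\mathcal L_T+a\cdot z_T$ and almost every $a$.

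For tanh RNNs, GRUs and LSTMs, Appx. A removes the shift in (ii) under two further hypotheses.

## 4 Examples

The following examples show why Theorem 2 differs from the statement in [1].

### 4.1 Example 1: A chaotic RNN with bounded gradients

Let $X=[\frac32,\frac72]$ and $q(x)=2+2\operatorname{dist}(x,\mathbb Z)$. The map $q$ sends $X$ onto $[2,3]$, where it is the full tent map. The intervals $X$, $-X$, $-1/X$ and $1/X$ are disjoint, so we may choose a continuous, piecewise smooth activation with

$$
f(u)=\begin{cases}-u,&u\in X\cup(-1/X),\\ 1/u,&u\in -X,\\ q(1/u),&u\in 1/X.\end{cases}
$$

Consider the one-unit standard RNN $z_t=f(wz_{t-1}+h)$ at $\theta=(w,h)=(1,0)$. On $X$ we have $f^4=q$. The set $\Gamma=\bigcup_{j=0}^3f^j([2,3])$ is therefore invariant, and it absorbs a neighbourhood of itself within four steps. Averaging the four images of Lebesgue measure on $[2,3]$ gives an ergodic invariant measure $\mu$.

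For irrational $z_1=x\in X$, the orbit avoids all kinks and $|P_{4n+1,1}|=2^n$. So $\Gamma$ is a chaotic attractor with $\lambda=\frac14\log2$. Yet the recursion $V_{t+1,1}=f'(z_t)\big(V_{t,1}+(z_t,1)\big)$ gives:

| $t$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $z_t$ | $x$ | $-x$ | $-1/x$ | $1/x$ | $q(x)$ |
| $V_{t,1}$ | $(0,0)$ | $(-x,-1)$ | $(2/x,0)$ | $(-1/x,-1)$ | $(0,0)$ |

The computation now repeats from $q(x)$, so $\|V_{T,1}\|<4$ for all $T$. Every loss with bounded $\partial\mathcal L_T/\partial z_T$ has bounded gradients.

Theorem 2(ii) of [1] thus fails on a set of positive Lebesgue measure and of $\mu$-measure $\frac14$. The cancellation does not use the form of $q$, so it is not caused by the kinks.

### 4.2 Example 2: Idle units and saturated states

Add to an autonomous chaotic PLRNN a unit with bias $1$ and all weights zero. Its row and column of $J_t$ vanish, and $\lambda$ is unchanged. The tangent vector for the new bias is constant, and the loss $\mathcal L_T=z_{T,M+1}^2$ has bounded gradients. So divergence cannot be claimed for every single parameter or for every readout.

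Next, in Example 1 choose $f\equiv\sqrt5$ on $[4,\infty)$. Every $z_1>4$ lies in the basin of $\Gamma$ but has $P_{T,1}=0$ for $T\ge2$. If "almost every" refers to Lebesgue measure on the basin, positivity of $\lambda$ there must therefore be part of the definition of chaos.

## 5 Discussion and conclusions

Both halves of the dichotomy follow from (1). Near a stable cycle, the last $m$ steps halve the effect of all earlier ones. On a chaotic orbit, the gradients of two neighbouring windows differ by an exploding term, so they cannot both stay bounded. The practical message of [1] therefore stands: no architecture in $\mathcal R$ can be chaotic and keep its gradients bounded on all training windows.

One case remains unsettled. Example 1 uses a purpose-built activation. For tanh RNNs, GRUs and LSTMs, we do not know whether the shift can always be dropped for almost every initial state. We prove this only under the hypotheses of Appx. A.

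## A Appendix: An additional result for analytic networks

**Proposition 1.** *Let $F_\theta$ be a GRU, an LSTM or a standard RNN with real-analytic activation, with constant input. Let $\mu$ be a compactly supported ergodic invariant probability measure with exponent $\lambda>0$. Assume:*

*(a) the zero set of every nonzero real-analytic function on $\mathbb R^M$ is $\mu$-null;*

*(b) $F_\theta$ has a fixed point, not necessarily on the attractor, whose Jacobian has no root of unity as an eigenvalue.*

*Then $\limsup\frac1T\log\|V_{T,1}\|\ge\lambda$ for $\mu$-almost every $z_1$. The same holds for $g_{T,1}$, for almost every readout.*

*Proof.* In the notation of Lemma 1, put $u_{n+1}=U_\theta(z_n)$. Let $Q_n(z_1)$ be the total derivative of $u_{n+1}$ with respect to $b$, with $z_1$ held fixed. It is analytic in $z_1$. At the fixed point,

$$
Q_n=(I+H+\dots+H^{n-1})\,\partial_bU,\qquad H=\partial_zU\,D\Psi .
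$$

The matrix $H$ has the same eigenvalues as the Jacobian $D\Psi\,\partial_zU$, so $Q_n$ is invertible there by (b). By (a), all $Q_n(z_1)$ are invertible for $\mu$-almost every $z_1$.

Fix such a $z_1$ and any $n\ge1$. The columns of $V_{n+1,1}$ belonging to $b$ form $D\Psi\,Q_n$, while $P_{n+1,1}=D\Psi\,\partial u_{n+1}/\partial z_1$. Hence $P_{n+1,1}=V_{n+1,1}K$ for some matrix $K$. Cutting at $r=n+1$ in (1) gives

$$
(V_{T,1}-V_{T,n+1})\,K=P_{T,1}.
$$

Let $E$ be the set of initial states with $\limsup\frac1T\log\|V_{T,1}\|<\lambda$. For almost every $z_1$ the right side explodes, so $z_1$ and $z_{n+1}$ cannot both lie in $E$. Thus almost no point of $E$ ever returns to $E$. By Poincaré's recurrence theorem almost every point of $E$ does return, so $\mu(E)=0$. The claim for $g_{T,1}$ follows from (5). ∎
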